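# Analyzing SVARM without Case Distinctions over Strata: A One-Lemma Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

SVARM and Stratified SVARM, due to Kolpaczki, Bengs, Muschalik and Hüllermeier, estimate Shapley values from sampled coalition values. Their authors showed that both are unbiased, have variance of order $\log n$ divided by the budget left after a warm-up (for bounded games with $n$ players), and satisfy exponential tail bounds. We derive all of these guarantees, with the original constants, from one short lemma. A single inequality for the generating function of a sample count gives the variance bound when integrated and the tail bound when evaluated at one point. The argument is shorter than the original and yields sharper tail bounds.

## 1 Introduction

The Shapley value divides the worth of a group among its members and is widely used to attribute a model's output to features or data. It depends on exponentially many coalitions, so in practice it is estimated from a limited number of evaluations.

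Kolpaczki et al. (2024a), cited below as KBMH, introduced two estimators in which one evaluation serves many players. Their central result is that both are unbiased with a variance logarithmic in the number of players. Tail bounds accompany this result. The difficulty is that each estimate combines sample means whose sample sizes are random and, in the stratified case, dependent. The original analysis handles this in sixteen lemmas.

**Contribution.** We prove Theorems 1–8 and Corollaries 1–2 of KBMH, for the unmodified algorithms, from one lemma. Three changes make this possible.

1. We condition once, on which mean each draw is credited to. The *whole* error is then a sum of independent centered terms. This removes the covariance calculations and the splitting of $\varepsilon$ over signs and strata.
2. We use only one fact about a sample count $m$, namely $\mathbb E[z^{m-1}]\le e^{-\lambda(1-z)}$ for a suitable $\lambda$. It replaces a cited formula for inverse binomial moments, a separate concentration bound for the counts, the division into small and large counts, and a geometric series.
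3. One inequality for the distribution of coalition sizes replaces seven cases, each computed for both signs.

Unbiasedness and the variance bounds need no outside result. The exponential bounds need one application of Hoeffding's inequality.

## 2 Related Work

The closest work is Appendices C and D of KBMH, the only proof of these guarantees known to us. The algorithms, the picture of urns, and the plan of first fixing the sample counts and then averaging over them are theirs. Kolpaczki et al. (2024b) prove analogous results for interaction indices.

Later analyses establish different statements. Li and Yu (2024) study the stratified estimator without a warm-up, which is biased. Their tail bound, like ours, combines the strata through a sum of squares, but it is stated in terms of the maximum absolute worth and requires a small $\varepsilon$. Li et al. (2026) obtain sharper query complexities for averages with a fixed denominator. Liu et al. (2026) treat Stratified SVARM as a Hájek-type estimator and bound the remainder of a first-order expansion.

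Our tools are classical. Conditioning on stratum membership is standard in post-stratification (Holt and Smith, 1979). Obtaining inverse moments by integrating a generating function is the method of Chao and Strawderman (1972), whose binomial formula KBMH cite. Averaging a conditional exponential bound over a binomial count is familiar from nonparametric regression (Devroye, 1981). What we add is the reduction of the entire analysis to one such calculation.

## 3 Problem Statement

Let $\mathcal N=\{1,\dots,n\}$ and $\mathcal N_i=\mathcal N\setminus\{i\}$, and let $\nu:2^{\mathcal N}\to\mathbb R$ satisfy $\nu(\emptyset)=0$. The Shapley value of player $i$ is

$$
\phi_i=\sum_{S\subseteq\mathcal N_i}w_S\,\nu(S\cup\{i\})-\sum_{S\subseteq\mathcal N_i}w_S\,\nu(S),
\qquad w_S=\frac1{n\binom{n-1}{|S|}}. \tag{1}
$$

The weights form a probability distribution $P^w$ on the subsets of $\mathcal N_i$, with mass $1/n$ on each size.

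An algorithm evaluates $\nu$ at most $T$ times and returns estimates $\hat\phi_i$. For an unbiased estimate, Chebyshev's inequality reads

$$
\varepsilon^2\,\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)\le\mathbb E[(\hat\phi_i-\phi_i)^2]=\mathbb V[\hat\phi_i]. \tag{2}
$$

Throughout, $H_k=\sum_{s=1}^k1/s$, logarithms are natural, and *range* means maximum minus minimum. An upper bound with denominator zero is read as $+\infty$.

## 4 SVARM

Define

$$
P^+(A)=\frac1{|A|\binom n{|A|}H_n}\quad(A\ne\emptyset),\qquad
P^-(A)=P^+(\mathcal N\setminus A)\quad(A\ne\mathcal N).
$$

These are probability distributions, since $P^+$ has mass $1/(sH_n)$ on size $s$. SVARM keeps two running means $\hat\phi_i^+$ and $\hat\phi_i^-$ per player. All of its draws are independent.

1. **Warm-up.** For each $i$, draw $S,S'\sim P^w$. Start $\hat\phi_i^+$ with $\nu(S\cup\{i\})$ and $\hat\phi_i^-$ with $\nu(S')$. This leaves a budget of $\bar T=T-2n$.
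2. **Loop.** Repeat $\bar T/2$ times: draw $A^+\sim P^+$ and $A^-\sim P^-$. Include $\nu(A^+)$ in $\hat\phi_i^+$ for all $i\in A^+$, and $\nu(A^-)$ in $\hat\phi_i^-$ for all $i\notin A^-$.
3. **Output.** Return $\hat\phi_i=\hat\phi_i^+-\hat\phi_i^-$.

**Theoretical analysis.** For $S\sim P^w$, let $(\sigma_i^+)^2$ and $r_i^+$ be the variance and range of $\nu(S\cup\{i\})$. Let $(\sigma_i^-)^2$ and $r_i^-$ be those of $\nu(S)$. The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\bar T\ge2$ be even. For every player $i$, SVARM satisfies*

$$
\mathbb E[\hat\phi_i]=\phi_i,\qquad
\mathbb V[\hat\phi_i]\le\frac{2H_n}{\bar T}\big((\sigma_i^+)^2+(\sigma_i^-)^2\big).
$$

*For $\varepsilon>0$ and any real $\Psi$ with $0<\Psi\le2\varepsilon^2/\big((r_i^+)^2+(r_i^-)^2\big)$,*

$$
\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)
\le2e^{-\frac{\bar T}{4H_n}}+4e^{-\Psi\left(1+\frac{\bar T}{4H_n}\right)}
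\le2e^{-\frac{\bar T}{4H_n^2}}+4\,\frac{e^{-\Psi\left\lfloor\frac{\bar T}{4H_n}\right\rfloor}}{e^\Psi-1}.
$$

The first display and (2) give Theorems 1–3 and Corollary 1 of KBMH. Their Theorem 4 is the rightmost bound at the admissible value $\Psi=2\varepsilon^2/(r_i^++r_i^-)^2$.

## 5 Stratified SVARM

For $0\le\ell\le n-1$, player $i$ has the strata

$$
U_{i,\ell}^-=\{S\subseteq\mathcal N_i:|S|=\ell\},\qquad
U_{i,\ell}^+=\{S\cup\{i\}:S\in U_{i,\ell}^-\}.
$$

Let $\phi_{i,\ell}^\pm$, $(\sigma_{i,\ell}^\pm)^2$ and $r_{i,\ell}^\pm$ be the mean, variance and range of $\nu$ under the uniform distribution on $U_{i,\ell}^\pm$. Grouping (1) by size gives

$$
\phi_i=\frac1n\sum_{\ell=0}^{n-1}(\phi_{i,\ell}^+-\phi_{i,\ell}^-). \tag{3}
$$

Stratified SVARM keeps one running mean per stratum.

1. **Exact calculation.** Evaluate all coalitions of size $1$, $n-1$ and $n$. This determines every Shapley value if $n\le3$, so assume $n\ge4$. The strata still *open* are $U_{i,\ell}^+$ and $U_{i,\ell+1}^-$ for $1\le\ell\le n-3$.
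2. **Warm-up.** Run one independent round for each sign and each $s\in\{2,\dots,n-2\}$. Cut a uniformly random ordering of the players into consecutive blocks of length $s$. Pad an incomplete last block with uniformly chosen other players. Let $B_i$ be the block, including any padding, to which the ordering assigns $i$. For sign $+$, start the mean of $U_{i,s-1}^+$ with $\nu(B_i)$. For sign $-$, start that of $U_{i,n-s}^-$ with $\nu(\mathcal N\setminus B_i)$. This leaves a budget of
$$\bar T=T-2n-1-2\sum_{s=2}^{n-2}\lceil n/s\rceil.$$
3. **Loop.** Repeat $\bar T$ times, independently: draw a size $s\sim\tilde P$ and a uniform coalition $A$ of that size. For every player, include $\nu(A)$ in the mean of the stratum containing $A$.
4. **Output.** Insert the means into (3).

The distribution $\tilde P$ is supported on $\{2,\dots,n-2\}$. For $n\ge5$, put $h=H_{\lfloor(n-1)/2\rfloor}-1$. Put $q=1/(n\log n)$ for even $n$ and $q=0$ for odd $n$. The definition in KBMH is then

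$$
\tilde P(s)=\frac{1-q}{2h\min\{s,n-s\}}\quad(s\ne n/2),\qquad \tilde P(n/2)=q.
$$

For $n=4$ their formula does not sum to one. Only one size is available in that case, so necessarily $\tilde P(2)=1$.

**Theoretical analysis.** The following theorem is proved in Appendix C.

**Theorem 2.** *Let $n\ge4$ and $\bar T\ge0$. For every player $i$, Stratified SVARM satisfies*

$$
\mathbb E[\hat\phi_i]=\phi_i,\qquad
\mathbb V[\hat\phi_i]\le\frac{2\log n}{n\bar T}\sum_{\ell=1}^{n-3}\big((\sigma_{i,\ell}^+)^2+(\sigma_{i,\ell+1}^-)^2\big).
$$

*For $\varepsilon>0$ and any real $\Psi$ with $0<\Psi\le2\varepsilon^2n^2\big/\sum_{\ell=1}^{n-3}\big((r_{i,\ell}^+)^2+(r_{i,\ell+1}^-)^2\big)$,*

$$
\begin{aligned}
\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)
&\le2(n-3)\left(e^{-\frac{\bar T}{4n\log n}}+2e^{-\Psi\left(1+\frac{\bar T}{4n\log n}\right)}\right)\\
&\le2(n-3)\left(e^{-\frac{\bar T}{8n^2(\log n)^2}}+2\,\frac{e^{-\Psi\left\lfloor\frac{\bar T}{4n\log n}\right\rfloor}}{e^\Psi-1}\right).
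\end{aligned}
$$

The first display and (2) give Theorems 5–7 and Corollary 2 of KBMH. Their Theorem 8 is the last line at the admissible value $\Psi=2\varepsilon^2n^2\big/\big(\sum_{\ell=1}^{n-3}(r_{i,\ell}^++r_{i,\ell+1}^-)\big)^2$.

The first line is stronger. If $\nu$ takes values in $[0,1]$, then $\Psi=n\varepsilon^2$ is admissible, and the error probability is at most $\delta$ once

$$
\bar T\ge4\max\{n,\varepsilon^{-2}\}\,\log n\,\log(4n/\delta).
$$

The original bound requires $\bar T\ge8n^2(\log n)^2\log(2(n-3)/\delta)$ for every $\varepsilon$.

## 6 Conclusion

For one player, both algorithms output a linear combination of sample means. Each mean receives one sample with certainty and further samples from independent trials. These properties, with a lower bound on the expected number of further samples, imply all the guarantees of KBMH.

**Limitations and future work.** We recover the variance bounds but do not improve them. The proof uses independent draws, so it does not cover Stratified SVARM$^+$, which samples without replacement and which KBMH study only empirically. Extending the lemma to that variant is a natural next step.

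## Appendix A: Urn Analysis

**Notation:**

- There are $K$ urns. Urn $j$ is a distribution $Q_j$ on coalitions, under which $\nu$ has mean $\mu_j$, variance $\sigma_j^2$ and range $r_j$.
- There are finitely many draws $(A_t,L_t)$. The label $L_t\in\{0,\dots,K\}$ names the urn to which the coalition $A_t$ is credited. Label $0$ discards the draw.
- Let $m_j$ be the number of draws labeled $j$, and $\hat\mu_j$ the mean of their values $\nu(A_t)$.

**Assumptions:**

- **(U1)** The pairs $(A_t,L_t)$ are independent. Given $L_t=j\ge1$, the coalition $A_t$ has distribution $Q_j$.
- **(U2)** Each urn $j$ has a draw $t_j$ that is labeled $j$ with certainty, and $\sum_{t\ne t_j}\mathbb P(L_t=j)\ge\lambda\ge0$.

We use Theorem 2 of Hoeffding (1963) in its two-sided form: if the $Y_t$ are independent and centered, and $Y_t$ lies in an interval of length $d_t$, then $\mathbb P(|\sum_tY_t|\ge\varepsilon)\le2\exp(-2\varepsilon^2/\sum_td_t^2)$.

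**Lemma 1.** *For real $a_1,\dots,a_K$, let $Z=\sum_ja_j(\hat\mu_j-\mu_j)$. Then*

$$
\mathbb E[Z]=0,\qquad\mathbb E[Z^2]\le\frac1\lambda\sum_ja_j^2\sigma_j^2 .
$$

*If $\varepsilon,\Psi>0$ satisfy $\Psi\sum_ja_j^2r_j^2\le2\varepsilon^2$, then*

$$
\mathbb P(|Z|\ge\varepsilon)\le K\big(e^{-\lambda/2}+2e^{-\Psi(1+\lambda/2)}\big).
$$

*Proof.* By independence and $1-x\le e^{-x}$, for $0<z\le1$,

$$
\mathbb E[z^{m_j-1}]=\prod_{t\ne t_j}\big(1-(1-z)\,\mathbb P(L_t=j)\big)\le e^{-\lambda(1-z)}. \tag{4}
$$

Condition on all labels $L=(L_t)_t$. This fixes the counts. Each label concerns only its own draw, so by (U1)

$$
Z=\sum_j\ \sum_{t:\,L_t=j}\frac{a_j}{m_j}\big(\nu(A_t)-\mu_j\big)
$$

is now a sum of independent centered terms. Hence $\mathbb E[Z\mid L]=0$ and $\mathbb E[Z^2\mid L]=\sum_ja_j^2\sigma_j^2/m_j$. The first two claims follow, because integrating (4) gives

$$
\mathbb E[1/m_j]=\int_0^1\mathbb E[z^{m_j-1}]\,dz\le1/\lambda .
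$$

The squared ranges of the terms add up to $\sum_ja_j^2r_j^2/m_j\le2\varepsilon^2/(\Psi\min_jm_j)$. Put $z=e^{-\Psi}$. Hoeffding's inequality given $L$, followed by (4), yields

$$
\mathbb P(|Z|\ge\varepsilon)\le2\,\mathbb E\big[z^{\min_jm_j}\big]\le2\sum_j\mathbb E[z^{m_j}]\le2Kz\,e^{-\lambda(1-z)}.
$$

If $z\le\frac12$, this is at most $Ke^{-\lambda/2}$. Otherwise $\Psi\le e^\Psi-1=(1-z)/z\le2(1-z)$, and it is at most $2Ke^{-\Psi(1+\lambda/2)}$. ∎

## Appendix B: SVARM Analysis

*Proof of Theorem 1.* Fix $i$. The urns $+$ and $-$ are the distributions of $S\cup\{i\}$ and of $S$ for $S\sim P^w$. The warm-up supplies one certain draw from each. Label a loop draw by the mean of player $i$ that it enters, and discard it if it enters neither.

For $S\subseteq\mathcal N_i$ of size $s$, the identity $(s+1)\binom n{s+1}=(n-s)\binom ns=n\binom{n-1}s$ gives

$$
P^+(S\cup\{i\})=P^-(S)=w_S/H_n .
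$$

So each loop draw is kept with probability $1/H_n$ and, given that it is kept, has the distribution of its urn. Thus (U1) and (U2) hold with $K=2$ and $\lambda=\bar T/(2H_n)$.

With coefficients $\pm1$ we have $Z=\hat\phi_i-\phi_i$, and Lemma 1 gives the mean, the variance and the first tail bound. The second tail bound is termwise at least as large as the first. ∎

## Appendix C: Stratified SVARM Analysis

*Proof of Theorem 2.* Fix $i$. The urns are the uniform distributions on its $K=2(n-3)$ open strata. Label each coalition used for player $i$ in the warm-up or the loop by the stratum containing it.

The distribution of $B_i$ is invariant under renaming the other players, so $B_i$ is uniform among the sets of size $s$ containing $i$. The warm-up therefore gives each urn one certain, uniform draw, each from its own independent round. A loop draw is uniform given its size, hence uniform given its stratum. This proves (U1).

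Next, for every $s\in\{2,\dots,n-2\}$,

$$
\min\{s,n-s\}\,\tilde P(s)\ge\frac1{2\log n}. \tag{5}
$$

For $s=n/2$ this is immediate from the definition. For other $s$ it follows from

$$
h\le\log(n/2)\le\log n-1/n\le(1-q)\log n .
$$

A loop draw lands in the two strata of coalitions of size $s$ with probabilities $\frac sn\tilde P(s)$ and $\frac{n-s}n\tilde P(s)$. By (5), (U2) holds with $\lambda=\bar T/(2n\log n)$.

All other strata are exact, so with coefficients $\pm1/n$ we have $Z=\hat\phi_i-\phi_i$ by (3). Lemma 1 gives the mean, the variance and the first tail bound. Again the second tail bound is termwise at least as large as the first. ∎
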